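# The Price of Healing Truncation Bias: Optimal Thresholds for Rare Features under a Memory Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse online learners tend to discard rare features even when those features are informative. Self-weighted truncation counters this by lowering their thresholds, but it keeps statistics for every feature and leaves open how far a threshold should be lowered. We determine the answer for every memory budget and every distribution of feature frequencies. If feature $j$ occurs $n_j$ times and the learner has about $M$ words of memory, the optimal regret per unit weight on feature $i$ is, up to logarithmic factors,**

$$\min\Big\{n_i,\ \sqrt{n_i+\tfrac1M\textstyle\sum_j\min(n_i,n_j)}\Big\}.$$

**One randomized algorithm attains these values simultaneously against all $M$-sparse predictors, for linear and separable convex losses in any fixed order. It neither knows nor stores the frequencies. A matching lower bound holds for each frequency profile separately and for arbitrary learners. The upper bound extends to well-conditioned regression with correlated features. Under Zipf's law with exponent $\alpha>1$, the optimal self-weighting exponent is $p=2$ for the most frequent features and $p=2\alpha/(\alpha-1)$ for the other learnable ones.**

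***Keywords*—Online Learning, Truncation Bias, Rare Features, Memory-bounded Learning, Regret Lower Bounds**

## I. Introduction

Online learners truncate weights in order to keep a model small. Regularized Dual Averaging (RDA) [2] sets a weight to zero when the sum of its subgradients is below a threshold shared by all features. A rare feature may never reach that threshold, however well it predicts.

Oiwa, Matsushima and Nakagawa [1] called this effect truncation bias. Their Self-weighted Truncated Dual Averaging (STDA) scales each threshold by the $L_p$ norm of the feature's own past subgradients. It did well in experiments, and they asked whether the best $p$ can be chosen online. Their regret theorem concerns the regularized objective, however, and says nothing about the size of the model or of the learner. STDA in fact stores several numbers for every feature it has seen. A learner with that much memory can avoid the bias by never truncating. The underlying question is therefore: *how much of the bias can be removed by a learner that really is small?*

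We answer this question up to logarithmic factors. Let feature $j$ occur $n_j$ times, and define

$$Q(n)=\sum_j\min(n_j,n),\qquad \lambda_M(n)=\min\Big\{n,\ \sqrt{n+Q(n)/M}\Big\}.\tag{1}$$

We give an algorithm with $\tilde O(M)$ memory whose expected regret against every $M$-sparse $\mathbf u$ is $\tilde O\big(\sum_i|u^{(i)}|\lambda_M(n_i)\big)$. We then show that, whatever the counts are, none of these coefficients can be improved by more than logarithmic factors.

The term $\sqrt n$ is the usual statistical cost. The term $\sqrt{Q(n)/M}$ is the part of the truncation bias that cannot be healed. In it, a competing feature counts for at most $n$ occurrences, however frequent it is. Attaining this is the main difficulty, because a small learner cannot remember which features are the frequent ones.

The rest of the paper is arranged as follows.

- Section II fixes the setting and relates thresholds to regret.
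- Section III describes the algorithm.
- Section IV states the upper and lower bounds, which are proved in the Appendix.
- Section V derives the optimal $p$ and makes comparisons.
- Section VI concludes.

### A. Related Work

Truncated gradient [3], FOBOS [4] and RDA [2] obtain sparsity from an $L_1$ penalty. AdaGrad [5] and STDA [1] adapt to rare features by keeping per-feature statistics. McMahan et al. [6] save memory in practice by admitting new features at random. None of these works bounds per-feature regret under a memory cap.

Steinhardt and Duchi [7] proved memory–sample bounds for sparse regression, with an algorithm for identity covariance. Tai et al. [8] recover the large weights of a regularized classifier from a sketch. The algorithmic guarantees in both papers need non-adversarial order in the one-pass setting and do not depend on the frequency profile.

The closest results concern prediction with $d$ experts in $M$ words. Srinivas et al. [9] proved the regret lower bound $\tilde\Omega(\sqrt{dT/M})$. Following Peng and Zhang [10], Peng and Rubinstein [11] matched it against an oblivious adversary and asked whether structured losses allow better tradeoffs. Their rate is the case of (1) in which every feature occurs in every round. Their learner must play in the simplex, whereas ours plays a sparse vector in a box and competes with many features at once.

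Several of our ingredients are borrowed. Subtracting a common amount from all counters is due to Misra and Gries [13]. Our counters are the signed version, due to Cohen, Cormode and Duffield [15], of sample-and-hold [14], and Lemma 2 is essentially theirs. The feedback between sampling and eviction was identified in [11], which also uses a dyadic schedule, with a different eviction rule. The principle that gains on some experts pay for ignoring others is central in Asi et al. [12]. Our scalar learner combines standard devices [16]–[19]. Theorem 3 uses online boosting [20]. The lower bound builds on Shamir's hide-and-seek argument [21] and on information arguments for multiparty disjointness [22].

## II. Truncation Thresholds and Regret

Vectors are bold, and $w^{(i)}$ is the $i$-th entry of $\mathbf w$. Table I lists the main symbols.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
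| $F_t$ | features occurring in round $t$ |
| $n_i$ | number of rounds with $i\in F_t$ |
| $T=2^\tau$, $\tau\ge4$ | known bound on the number of rounds and on $\sum_i n_i$ |
| $W$ | finitely supported vectors with entries in $[-1,1]$ |
| word | $O(\log T)$ bits, enough for a feature name |
| $\tilde O,\tilde\Omega$ | bounds up to powers of $\log T$ |

In round $t$ the learner chooses $\mathbf w_t\in W$. It then receives $F_t$ and a loss $\ell_t$ that depends only on the coordinates in $F_t$. The stream is *oblivious*: it does not depend on the learner's random choices. Memory means what is carried from one round to the next. We measure regret without any regularizer:

$$R(\mathbf u)=\sum_t\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\big).$$

We call the losses *separable* if, up to an additive constant,

$$\ell_t(\mathbf w)=\sum_{i\in F_t}f_{t,i}(w^{(i)}),\tag{2}$$

where each $f_{t,i}$ is convex and 1-Lipschitz on $[-1,1]$ and $f_{t,i}(0)=0$. This includes linear losses $\langle\mathbf g_t,\mathbf w\rangle$ with $\|\mathbf g_t\|_\infty\le1$. Other ranges follow by rescaling.

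RDA and STDA truncate feature $i$ when $|\sum_{s\le t}g_s^{(i)}|\le\Theta_t^{(i)}$. The threshold $\Theta_t^{(i)}$ is proportional to $t$ in RDA and to $\sum_{s\le t}\|(g_1^{(i)},\dots,g_s^{(i)})\|_p$ in STDA. Removing the regularizer from their guarantees leaves the term $\sum_i|u^{(i)}|\Theta_T^{(i)}$ in the bound on $R(\mathbf u)$.

For any learner, we therefore call the coefficient of $|u^{(i)}|$ in its regret bound the *threshold* of feature $i$. It measures how much of that feature's profit may be lost. The value $n_i$ is trivial, since the zero predictor attains it.

## III. Sampled Self-weighted Truncation (SST)

A natural small learner admits features at random and keeps a counter of each admitted feature's profit. When space runs out, it subtracts a common *rent* from all counters and drops those that reach zero. Two problems arise.

### A. Forgotten Count Problem

A frequent but useless feature is admitted again and again, and each time it looks new. We therefore also charge a *toll* at every occurrence. The toll is a self-weighted penalty that needs no history.

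A feature that survives many tolls must be earning more than noise can explain, and the learner can collect those earnings. Apart from such periods, a feature is stored with small probability however often it occurs. This produces the minimum in $Q(n)$.

### B. Feedback Problem

If a table computes its own rent, admitting a feature changes the rents that later decide its eviction. We avoid this dependence by using a tower of tables. Each table sets rents only for the tables above it and is then emptied.

### C. Counters and Towers

A *counter of scale* $h$ starts at $c=0$ and is stored only while $c>0$. It processes an increment $x\in\mathbb R$ by

$$c\leftarrow\begin{cases}[c+x]_+&c>0,\\ [x-hE]_+&c=0,\end{cases}\tag{3}$$

where $E$ is a fresh exponential variable of mean 1. A *table* has one counter per feature. Charging rent $\rho$ means giving all its counters the increment $-\rho$, which affects only the stored ones.

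There is one *tower* for every triple $(a,h,v)$, where $a\in\{\pm2^{-l}:0\le l\le2\tau\}$ and $h\le v$ are powers of two in $[1,T]$. These parameters guess a weight, a threshold and a count. A tower consists of tables $0,\dots,\tau+1$ of scale $h$. Tables $0,\dots,\tau$ are its *pilots*, and table $\tau+1$ is its *main table*. An occurrence of feature $i$ gives it the increment

$$r_{t,i}-\theta,\qquad\text{where } r_{t,i}=-f_{t,i}(a)/|a|\in[-1,1]\text{ and }\theta=h/v.\tag{4}$$

Here $\theta$ is the toll. We use the constants

$$\delta=T^{-3},\qquad L=10\tau,\qquad K=80L^2\tau M.$$

### D. Weight Update

The *pool* is the set of features stored in some main table. Features outside it have weight zero. A pooled feature has $2\tau$ accounts $\omega_{\sigma,\eta}$, indexed by $\sigma=\pm1$ and $\eta\in\{2^{-1},\dots,2^{-\tau}\}$ and initially equal to $\delta$. Its weight $w$ is $z=\sum_{\sigma,\eta}\sigma\omega_{\sigma,\eta}$ clipped to $[-1,1]$.

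When the feature occurs, take a subgradient $g\in[-1,1]$ of $f_{t,i}$ at $w$, and replace it by $0$ if $g(z-w)<0$. Then set

$$\omega_{\sigma,\eta}\leftarrow\text{clip}_{[\delta,1]}\big(\omega_{\sigma,\eta}(1-\sigma\eta g)\big).\tag{5}$$

**Algorithm 1** Sampled Self-weighted Truncation

**Require:** $M$ and $T$. All tables start empty.

**For** $t=1,2,\dots$:

1. Play the weights of the pool, and receive $F_t$ and $\ell_t$.
2. Update the accounts of the pooled features in $F_t$ by (5).
3. In every table of every tower, give each $i\in F_t$ the increment (4).
4. In every tower, for each $l\ge0$ such that $2^l$ divides $t$, in increasing order:
   - let $\rho$ be the $K$-th largest counter of table $l$, or $0$ if fewer than $K$ are positive;
   - charge rent $\rho$ to tables $l+1,\dots,\tau+1$;
   - empty table $l$.
5. Create accounts for features that have entered the pool, and delete those of features that have left it.
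6. If some table stores more than $4K(\tau+1)$ counters, erase everything and play $\mathbf 0$ from now on.

## IV. Regret Analysis of SST

**Theorem 1.** Let $1\le M\le T$. Algorithm 1 carries $O(M\log^8T)$ words, plays vectors with $O(M\log^7T)$ nonzero entries, and uses $\tilde O(M+|F_t|)$ operations in round $t$. For every oblivious stream of separable losses and every $\mathbf u\in W$ with at most $M$ nonzero entries,

$$\mathbb E R(\mathbf u)\le\sum_i|u^{(i)}|\min\Big\{n_i,\ 12\tau\sqrt{n_i}+15\sqrt{Q(n_i)/M}\Big\}+\frac3T.\tag{6}$$

The thresholds are thus $O(\log T)\,\lambda_M(n_i)$. The bound also applies to every prefix of the stream, with the counts of that prefix.

In the lower bound, a *$b$-bit learner* carries $b$ bits between rounds. It may use the round number, a free random string and unlimited computation. Its weights lie in $[-1,1]$ but may be dense, so hashing and sketching are covered. It may know the counts in advance, but not which feature has which count.

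**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n_1,\dots,n_d$ be any positive integers with sum at most $T$, let $i\le d$, and let $b\ge\tau+1$. For every $b$-bit learner there is a fixed stream such that:

- each round has one feature $j$ and the hinge loss $[1-yw^{(j)}]_+$, with $y=\pm1$;
- the counts are exactly $n_1,\dots,n_d$, up to the naming of features;
- for some signed unit vector $\mathbf u$ on a feature of count $n_i$,

$$\mathbb E R(\mathbf u)\ge c\,\lambda_b(n_i)/\log T.$$

For $b$ above a constant multiple of $\log^9T$, Theorems 1 and 2 determine every threshold of every profile up to a power of $\log T$.

We next allow losses that couple the features. Some conditioning assumption is to be expected, because sparse regression is computationally hard even offline and with polylogarithmically many times more nonzero weights [23].

Let the stream be random and independent of the learner's coins. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Suppose that $\ell_t$ is differentiable and is revealed together with numbers $H_t^{(i)}\ge0$ that vanish outside $F_t$. Write $\|\mathbf z\|_t^2=\sum_iH_t^{(i)}(z^{(i)})^2$. For known $\kappa\ge1$ and $G$, assume that all $s$-sparse $\mathbf w,\mathbf w'\in W$ satisfy

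$$\frac{\mathbb E_t\|\mathbf w'-\mathbf w\|_t^2}{2\kappa}\le\mathbb E_t\big[\ell_t(\mathbf w')-\ell_t(\mathbf w)-\langle\nabla\ell_t(\mathbf w),\mathbf w'-\mathbf w\rangle\big]\le\frac{\mathbb E_t\|\mathbf w'-\mathbf w\|_t^2}{2}\tag{7}$$

and $|\partial_i\ell_t(\mathbf w)|+2H_t^{(i)}/\kappa\le G$.

**Theorem 3.** Suppose these conditions hold for $s=C\kappa M\log^8T$, where $C$ is a suitable absolute constant. Then a learner with $O(\kappa M\log^9T)$ words and $s$-sparse weights satisfies, for every fixed $M$-sparse $\mathbf u\in W$,

$$\mathbb E R(\mathbf u)\le O(G\log T)\sum_i|u^{(i)}|\,\mathbb E\lambda_M(n_i)+3G/T.$$

For example, let $\ell_t(\mathbf w)=\hat\ell_t(\langle\mathbf w,\mathbf x_t\rangle)$ with $0<\beta_0\le\hat\ell_t''\le\beta_1$ on the relevant range, as for squared or logistic loss. Suppose that $\mathbb E_t\mathbf x_t\mathbf x_t^\top$, normalized to unit diagonal, has its $2s$-sparse eigenvalues in $[\mu_0,\mu_1]$ with $\mu_0>0$. Then (7) holds with $H_t^{(i)}=\beta_1\mu_1(x_t^{(i)})^2$ and $\kappa=\beta_1\mu_1/(\beta_0\mu_0)$. No minimum frequency and no model for the labels are needed.

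## V. Consequences and Comparisons

### A. The Choice of $p$

For subgradient entries in $\{0,\pm1\}$, the self-weight of [1] is $n_i^{1/p}$. For every $p\in[2,\infty]$ we have $\min(n,n')\le n^{2/p}(n')^{1-2/p}$, and hence

$$\lambda_M(n_i)\le\sqrt{n_i}+n_i^{1/p}\Big(\frac1M\sum_{j:n_j>0}n_j^{1-2/p}\Big)^{1/2}.$$

A single run of SST satisfies all of these bounds up to a factor $O(\log T)$. By Theorem 2, no exponent, and no other rule based on the counts, improves on SST by more than logarithmic factors with the same memory. In this sense the best $p$ can be chosen online.

Now take Zipf's law, $n_j=\lfloor(d/j)^\alpha\rfloor$ for $j\le d$, with $\alpha>1$ fixed. Then $Q(n_i)=in_i+\sum_{j>i}n_j\asymp in_i$ and $i\asymp d\,n_i^{-1/\alpha}$. Therefore

$$\lambda_M(n_i)\asymp\begin{cases}n_i^{1/2}&i\le M,\\ \sqrt{d/M}\;n_i^{(\alpha-1)/(2\alpha)}&M<i\le Mn_i,\\ n_i&i>Mn_i.\end{cases}$$

The optimal exponent is $p=2$ in the first range and $p=2\alpha/(\alpha-1)$ in the second. In the third range, no learner improves on the trivial threshold by more than logarithmic factors.

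### B. Comparison with Previous Work

Deterministic truncation, including STDA, cannot achieve these thresholds with a small model.

**Proposition 1.** Let $n_1\ge\dots\ge n_d$ and $i>M$. Every deterministic learner with at most $M$ nonzero weights has, on some stream with these counts, regret at least $n_i$ against a unit vector on a feature of count $n_i$.

*Proof:* Use the losses of Theorem 2 and fix $M+1$ names. In each round, present with label $+1$ one of these names whose weight is zero. Stop when some name $J$ has occurred $n_i$ times. The other $M$ names have occurred fewer than $n_i\le n_M$ times each, so the profile can be completed without using $J$ again. Complete it with labels on which the learner gains nothing. The unit vector on $J$ gains $n_i$. □

Table II illustrates the gap for $\alpha=2$, one feature per round and polylogarithmic $M$, so that $d\asymp\sqrt T$.

**Table II. Count above which the guarantee for a feature is nontrivial, up to logarithms**

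| Method | Count |
|---|---|
| Deterministic, $M$ nonzero weights | at least $T$ |
| Memory-bounded experts [11], one-sparse comparators | $T^{3/4}$ |
| Any threshold common to all features | at least $T^{1/2}$ |
| SST (Theorem 1) | $T^{1/3}$ |
| Any learner (Theorem 2) | at least $T^{1/3}$ |

## VI. Conclusion

Formula (1) gives, up to logarithmic factors, the truncation bias that a memory budget forces on each feature. Random admission and a per-occurrence toll remove the rest without knowledge of the frequencies.

The guarantee concerns expected regret and not the identification of features: SST may drop a useful feature when it earns the difference elsewhere. The powers of $\log T$ are large and have not been optimized. The optimal thresholds for coupled losses that violate (7), such as the hinge loss with many features per example, remain open.

## Appendix A: Proof of Theorem 1

Pad the stream with empty rounds to length $T$. We first analyze Algorithm 1 in real arithmetic and without step 6.

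Put $\xi=2\tau\delta$, so that $\xi\sum_in_i\le1/T$. Define the adjusted gain on feature $i$ by

$$\Gamma_i=\xi n_i-\sum_{t:\,i\in F_t}f_{t,i}(w_t^{(i)}).$$

A *run* of $i$ is a set of consecutive occurrences of $i$ that are all played with the same accounts, with no deletion in between.

**Lemma 1.** For every outcome, every family of disjoint runs $I$ of feature $i$, and all $u_I\in[-1,1]$,

$$\Gamma_i\ge\sum_I\Big(-\sum_{t\in I}f_{t,i}(u_I)-L|u_I|\sqrt{|I|}\Big).$$

In particular, $\Gamma_i\ge0$.

*Proof:* Rounds outside the pool have zero loss. It therefore suffices to treat one lifetime of the accounts, with $n$ occurrences, and to add the results. We drop the index $i$. The modified subgradient satisfies

$$f_t(w_t)-f_t(u)\le g_t(z_t-u)\quad\text{for all }u\in[-1,1].\tag{8}$$

If it was kept, this follows from convexity and $g_t(z_t-w_t)\ge0$. If it was replaced by zero, then $w_t$ is an endpoint that minimizes $f_t$.

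Fix an account. Let $\omega_t'=\omega_t(1-\sigma\eta g_t)$, and let $o_t=[\omega'_t-1]_+$ be its overflow. Clipping at $\delta$ adds at most $\eta\delta$ per step, and the final value is at least the initial one. Hence

$$-\sum_t\sigma g_t\omega_t=\frac1\eta\sum_t(\omega_t'-\omega_t)\ge\frac1\eta\sum_to_t-\delta n.\tag{9}$$

The logarithm of the clipped value is at least $\ln\omega'_t-o_t$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, summing over a run gives

$$\sum_{t\in I}o_t\ge-\sigma\eta\sum_{t\in I}g_t-\eta^2|I|-\ln(1/\delta).$$

For a nonempty run with $u_I\ne0$, use the account with $\sigma=\operatorname{sign}u_I$ and $1/4<\eta\sqrt{|I|}\le1/2$. We have $o_t\ge0$, $|u_I|\le1$ and $\frac12+4\ln(1/\delta)\le L$, so

$$\frac1\eta\sum_{t\in I}o_t\ge-u_I\sum_{t\in I}g_t-L|u_I|\sqrt{|I|}.$$

Sum (9) over all accounts and insert these bounds, which is possible because the runs are disjoint. Then apply (8) with $u=u_I$ on each $I$ and $u=0$ elsewhere. □

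The *ideal value* $Z$ of a sequence of increments is obtained by starting at $0$ and applying $Z\leftarrow[Z+x]_+$. It equals the largest suffix sum, including the empty suffix. So the ideal value of a concatenation is at most the sum of the ideal values of its parts, and at least that of its last part.

**Lemma 2** (cf. [15]). After a fixed sequence of increments with ideal value $Z$, the counter (3) is distributed as $[Z-hE]_+$. Consequently,

$$\Pr(c>0)=1-e^{-Z/h},\qquad\Pr(0<c\le y)\le y/h\ \ (y\ge0),\qquad\mathbb Ec\ge Z-h.$$

*Proof:* Use induction on the sequence. For $x\le0$, we have $[[Z-hE]_++x]_+=[[Z+x]_+-hE]_+$. Let $x>0$. On the event $hE<Z$, the new value is $Z+x-hE$. Given $hE\ge Z$, the excess $hE-Z$ is exponential with mean $h$. The second case of (3) then has the same conditional law as $[Z+x-hE]_+$. □

Fix a tower. The increments of table $l$ are determined by the stream and by the tables below $l$. Given those tables, the counters of table $l$ are independent and obey Lemma 2. Their expected number of positive entries is the *load*

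$$\Phi(\mathbf Z)=\sum_i\big(1-e^{-[Z^{(i)}]_+/h}\big)$$

of the ideal values. The load is monotone and subadditive.

A *block* of level $l$ is an interval $B=(k2^l,(k+1)2^l]$ of rounds. Let $\rho_B$ be the rent set by pilot $l$ at its end. The *record* of a level-0 block consists of its increments (4) followed by $-\rho_B$. The record of a higher block consists of the records of its two halves followed by $-\rho_B$. Each table above level $l$ receives this record as a contiguous part of its input.

Let $\mathbf Z_B$ be the vector of ideal values of the record. Call $B$ *good* if $\Phi(\mathbf Z_B)\le2K$ and if $\rho_B>0$ implies $\Phi(\mathbf Z_B)\ge K/2$.

**Lemma 3.** All blocks of the tower are good with probability at least $1-4Te^{-K/6}$. The probability that any tower ever meets the condition in step 6 is at most $1/(2T^2)$.

*Proof:* Let $B$ have level $l$, and condition on the tables below $l$. Let $\mathbf Y$ be the ideal values of pilot $l$ just before it sets $\rho_B$, and put $\phi(y)=\Phi(\mathbf Y-y\mathbf 1)$. Then $\Phi(\mathbf Z_B)=\phi(\rho_B)$. The function $\phi$ is continuous, nonincreasing and eventually zero. By Lemma 2, the number $X(y)$ of counters above $y\ge0$ is a sum of independent indicators with mean $\phi(y)$.

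If $\phi(0)>2K$, choose $y_1$ with $\phi(y_1)=2K$. The event $\phi(\rho_B)>2K$ implies $\rho_B<y_1$, and hence $X(y_1)<K$. By the Chernoff bound its probability is at most $e^{-K/4}$.

Let $y_2\ge0$ be the least point with $\phi(y_2)\le K/2$. If $\rho_B>0$ and $\phi(\rho_B)<K/2$, then $\rho_B>y_2$, and hence $X(y_2)\ge K$. This has probability at most $e^{-K/6}$. There are fewer than $2T$ blocks, which proves the first claim.

At the end of a round, the input of table $l$ since it was last emptied is a concatenation of at most $\tau+1$ records of levels below $l$. This follows from the binary expansion of the elapsed time. Whether those blocks are good is determined by the tables below $l$. If they are, the load is at most $2K(\tau+1)$, and the table exceeds twice this size with conditional probability at most $e^{-2K/3}$. Since $K\ge8000\tau^3$, a union bound over rounds, tables and towers proves the second claim. □

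The next lemma is the main step. It shows that high rent forces the learner to profit outside any small set of features.

**Lemma 4.** Let $P=\sum_B\rho_B$ be the total rent of a tower $(a,h,v)$ with $h^2\ge Q(v)/M$. For every fixed set $S$ of at most $M$ features,

$$\mathbb EP\le2h+\frac{16}{K|a|}\,\mathbb E\sum_{j\notin S}\Gamma_j.$$

*Proof:* Condition on the pilots of this tower, which fixes the rents. Suppose first that all blocks are good and $P\ge h$. We work in the main table and say that a counter $c$ *pays* $\min(c,\rho)$ when it is charged $\rho$.

*Total payment.* Just after a charge $\rho_B>0$, the ideal values are at least $\mathbf Z_B$. In expectation, at least $K/2$ counters are therefore still positive, and each of them has paid $\rho_B$. Features in $S$ pay at most $MP$ altogether. The expected payment outside $S$ is thus at least

$$(K/2-M)P.\tag{10}$$

*Stays.* A *stay* of feature $i$ is a maximal period during which its counter is positive. It begins at an occurrence, with counter at most 1. Let $I$ consist of the later occurrences that arrive during the stay, including one that ends it, and put $N=|I|$. The sets $I$ of different stays are disjoint runs.

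Let $A\ge0$ be the largest sum of $r_{t,i}$ over a prefix of $I$, and let $\pi$ be the total payment during the stay. As long as the counter is positive,

$$c+(\text{rent paid so far})+\theta\cdot(\text{elements of }I\text{ so far})\le1+A.$$

It follows that

$$\pi\le1+A,\qquad c\le1+A\ \text{ throughout},\qquad\theta(N-1)\le1+A.\tag{11}$$

Call the stay *profitable* if $A\ge2L\sqrt{N+1}$. In that case $A-L\sqrt N\ge A/2\ge\pi/4$. Apply Lemma 1 with comparator $a$ on the best prefix of each profitable stay. This gives

$$\Gamma_i\ge\frac{|a|}4\cdot(\text{payment of }i\text{ in profitable stays}).\tag{12}$$

In an unprofitable stay, $1+A\le3L\sqrt{N+1}$. We bound the expected payment $U_i$ of feature $i$ in such stays in two ways.

*A bound for rare features.* Each occurrence starts a stay with probability at most $1/h$. Stays with $N=0$ therefore contribute at most $n_i/h$.

Now let $2^k\le N<2^{k+1}$ with $0\le k<\tau$, and put $y_k=3L\,2^{(k+1)/2}$. By (11), such a stay pays at most $y_k$. It also contains at least $2^k$ occurrences just before which $0<c\le y_k$. By Lemma 2, the expected number of all occurrences of $i$ with this property is at most $n_iy_k/h$. These stays contribute at most $2^{-k}y_k^2n_i/h=18L^2n_i/h$. Summing over $k$ gives

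$$U_i\le19L^2\tau\,n_i/h.\tag{13}$$

*A bound for frequent features.* By (11) and $\theta\le1$, an unprofitable stay has $\theta(N+1)\le5L\sqrt{N+1}$. Thus $\sqrt{N+1}\le5L/\theta$, and its counter never exceeds $15L^2/\theta$. Just before any given charge, Lemma 2 bounds the probability of $0<c\le15L^2/\theta$ by $15L^2/(\theta h)$. Hence

$$U_i\le15L^2Pv/h^2.\tag{14}$$

*Combining the bounds.* Since $P\ge h$, (13) and (14) yield

$$\sum_iU_i\le19L^2\tau\,P\,\frac{\sum_i\min(n_i,v)}{h^2}\le19L^2\tau MP.$$

By (10) and the choice of $K$, profitable stays outside $S$ pay at least $KP/4$ in expectation. By (12),

$$P\le\frac{16}{K|a|}\,\mathbb E\Big[\sum_{j\notin S}\Gamma_j\ \Big|\ \text{pilots}\Big].$$

The right side is always nonnegative. Outcomes with $P<h$ add at most $h$ to $\mathbb EP$. Each rent is at most $T$, so outcomes with a bad block add at most $2T^2\cdot4Te^{-K/6}\le h$. □

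We now prove (6). Let $S$ be the support of $\mathbf u$, and put $\Gamma=\mathbb E\sum_{j\notin S}\Gamma_j\ge0$. The regret is $\xi\sum_in_i+\sum_iR_i$, where

$$R_i=-\Gamma_i-\sum_{t:\,i\in F_t}f_{t,i}(u^{(i)}).$$

The features outside $S$ contribute $-\Gamma$ in expectation. Lemma 1 always gives $R_i\le|u^{(i)}|n_i$. Features in $S$ with $|u^{(i)}|<T^{-2}$ therefore contribute at most $1/T$.

Consider any other $i\in S$ with $n_i\ge1$, and write $u=u^{(i)}$. Choose the following parameters.

- Let $a$ be the grid value with the sign of $u$ and $|a|\le|u|<2|a|$.
- Let $v$ be the power of two in $[n_i,2n_i)$.
- Let $h\ge1$ be the least power of two with $h^2\ge Q(v)/M$.

Since $Q(v)\le2Q(n_i)$, we have $h\le1+3\sqrt{Q(n_i)/M}$. We claim that

$$\mathbb ER_i\le|u|\big(5h+L\sqrt{n_i}\big)+32\Gamma/K.\tag{15}$$

If $h>v$, this follows from $R_i\le|u|n_i$. Otherwise the tower $(a,h,v)$ exists. Let $c$ be the final counter of $i$ in its main table. Let $I$ be the run of the stay that is open at the end, with $I=\emptyset$ if $c=0$. Then $c\le1+\sum_{t\in I}r_{t,i}$.

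The ideal value of this counter is at least $\sum_tr_{t,i}-\theta n_i-P$, and $\theta n_i\le h$. Lemma 2, applied given the pilots, now yields

$$\mathbb E\sum_{t\notin I}r_{t,i}\le\mathbb EP+3h,$$

where the sums range over occurrences of $i$.

Convexity and $f_{t,i}(0)=0$ give $f_{t,i}(a)\le(a/u)f_{t,i}(u)$, that is, $-f_{t,i}(u)\le|u|r_{t,i}$. Lemma 1 with comparator $u$ on $I$ therefore gives

$$R_i\le|u|\sum_{t\notin I}r_{t,i}+L|u|\sqrt{n_i}.$$

Taking expectations and using Lemma 4 with $|u|<2|a|$ proves (15).

For each $i\in S$, use whichever of (15) and the trivial bound has the smaller coefficient of $|u|$. The terms in $\Gamma$ sum to at most $(32M/K-1)\Gamma\le0$. Also,

$$5h+L\sqrt{n_i}\le12\tau\sqrt{n_i}+15\sqrt{Q(n_i)/M}.$$

This gives (6) with $2/T$ in place of $3/T$. Restoring step 6 changes the regret by at most $2T$ on an event of probability at most $1/(2T^2)$, which proves (6).

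*Resources.* There are $O(\tau^3)$ towers, each with $O(\tau)$ tables of size $O(K\tau)=O(M\tau^4)$. The pool has $O(M\tau^7)$ features with $2\tau$ accounts each. The bounds on stored numbers, sparsity and operations follow.

Each stored number needs only $O(\log T)$ bits if we round as follows.

- Round each $r_{t,i}$ down, and each rent up, to a multiple of $T^{-2}$. The decisions and updates then depend only on $\lceil T^2c\rceil$, which is what is stored.
- Round accounts up to multiples of $\delta/T$.

Rounding accounts at most doubles $\xi$, and we still have $\xi\sum_i n_i\le1/T$. Rounding $r_{t,i}$ preserves (12) and changes $\sum_tr_{t,i}$ by at most $1/T$. Rounding rents preserves the upper bound on loads. The payment bound holds for the unrounded rents, whose total is at least $P-2/T$. Lemma 4 therefore holds with an extra $O(1/T)$, by running its proof with that total in (10) and counting only payments of the unrounded amounts. The slack between $(L+5)\sqrt{n_i}$ and $12\tau\sqrt{n_i}$ absorbs these changes. □

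## Appendix B: Proof of Theorem 2

On $[-1,1]$ the hinge loss equals $1-yw^{(j)}$. We construct distributions over pairs of a stream and a comparator. By averaging, we may fix the learner's random string while bounding the expected regret.

A stream whose counts fit within the profile can be *completed* by appending the missing occurrences with independent uniform labels. These rounds have zero expected regret.

Write $n=n_i$ and $Q'=Q(n)-n$. Then

$$\lambda_b(n)\le\sqrt{2n}+\min\{n,\sqrt{Q'/b}\}.\tag{16}$$

For the first term, present one feature $n$ times with uniform labels, and let the comparator follow their majority. The learner gains zero in expectation. The comparator gains at least $\sqrt{n/2}$ by Khintchine's inequality.

*Choosing a scale.* Assume $Q'>0$, and let $D(m)=|\{j\ne i:n_j\ge m\}|$. Since $Q'=\sum_{m\le n}D(m)$, some $m\le n$ has $mD(m)\ge Q'/(1+\ln n)$. If this $m$ is below $m_0=\lceil6\ln(20T)\rceil$, replace it by 1, which loses at most a factor $m_0$. Put $D=D(m)$ and

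$$z=\min\big\{n,\tfrac1{500}\sqrt{mD/b}\big\}.$$

The last term of (16) is $O(z\log T)$, so it suffices to force regret $z/5$. The first construction does this if $z<1$. Assume $z\ge1$, and choose parameters from this table.

| Case | names $N$ | phases $s$ | density $q$ | bias $\varepsilon$ |
|---|---|---|---|---|
| $z\le m$ | $D+1$ | $m$ | $1$ | $z/m$ |
| $z>m\ge m_0$ | $D+1$ | $\lfloor z\rfloor$ | $m/(2s)$ | $1$ |
| $z>m=1$ | $D^2+1$ | $\lfloor z\rfloor$ | $D/(40sN)$ | $1$ |

In every case,

$$s\le n,\qquad\varepsilon s\ge z/2,\qquad\frac{s\varepsilon^2b}{qN}\le\frac{40}{500^2}.\tag{17}$$

*The stream.* Draw a target $J\in\{1,\dots,N\}$ and a sign $\sigma$ uniformly. In each phase, every name $j$ independently draws a symbol $X_j$.

- For $j\ne J$, the symbol is $\pm1$ with probability $q/2$ each, and $0$ otherwise.
- For $j=J$, it is $\pm1$ with mean $\sigma\varepsilon$.

Names with nonzero symbols are presented in increasing order, with their symbols as labels. The comparator is $\sigma$ times the unit vector on $J$. If the stream passes $T$ rounds, freeze the learner.

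Let $\mathbb P_{j,\sigma}$ be the law given $J=j$ and $\sigma$. Let $\mathbb P_0$ be the law with no target.

*Information in one phase.* Let $Y_k$ consist of the memory and the round number, capped at $T$, after phase $k$. It has at most $2b$ bits. Fix $Y_1,\dots,Y_{k-1}$. Under $\mathbb P_0$ the symbols of phase $k$ are independent. Their mutual informations $I_j$ with $Y_k$, in nats, therefore satisfy $\sum_jI_j\le2b$.

Fix $\sigma$, and let $\Delta_{k,j}$ be the KL divergence of the conditional law of $Y_k$ under $\mathbb P_{j,\sigma}$ from that under $\mathbb P_0$. There are two cases.

- If $\varepsilon=1$, the first law is the second conditioned on $X_j=\sigma$. This event has probability $q/2$, so $I_j\ge(q/2)\Delta_{k,j}$.
- If $q=1$, the likelihood ratio is $1+\sigma\varepsilon\,\mathbb E_0[X_j|Y_k]$. Bounding KL by $\chi^2$ and using Pinsker's inequality gives $\Delta_{k,j}\le\varepsilon^2\,\mathbb E_0(\mathbb E_0[X_j|Y_k])^2\le2\varepsilon^2I_j$.

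In both cases, for every history,

$$\sum_j\Delta_{k,j}\le4\varepsilon^2b/q.\tag{18}$$

*Information in all phases.* Let $V_{j,\sigma}$ be the total variation distance between the laws of $(Y_1,\dots,Y_s)$ under $\mathbb P_{j,\sigma}$ and $\mathbb P_0$. Define a hybrid law that uses the transition of $\mathbb P_{j,\sigma}$ in phase $k$ if $\sum_{k'\le k}\Delta_{k',j}\le1/128$, and that of $\mathbb P_0$ otherwise. This condition is determined before phase $k$.

By the chain rule, the hybrid has KL divergence at most $1/128$ from $\mathbb P_0$, and hence distance at most $1/16$. Its distance from $\mathbb P_{j,\sigma}$ is at most its probability of switching. That probability exceeds the corresponding probability under $\mathbb P_0$ by at most $1/16$. Markov's inequality gives

$$V_{j,\sigma}\le\tfrac18+128\,\mathbb E_0\sum_k\Delta_{k,j}.$$

By (17) and (18), the average of $V_{j,\sigma}$ over $j$ is at most $\frac18+512\cdot40/500^2<\frac14$.

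*Regret.* Let $w_{k,j}$ be the learner's weight on $j$ after the names below $j$ have been processed in phase $k$. It is a function of $Y_{k-1}$ and of the symbols of those names. Under both $\mathbb P_{j,\sigma}$ and $\mathbb P_0$, these symbols have the same law and are independent of $Y_{k-1}$. Thus

$$|\mathbb E_{j,\sigma}w_{k,j}-\mathbb E_0w_{k,j}|\le2V_{j,\sigma}.$$

Averaging over $j$ and $\sigma$ gives $\mathbb E[\sigma w_{k,J}]\le1/2$.

Condition on $J$, $\sigma$ and the pattern of nonzero symbols. The other names have uniform labels and contribute no expected regret. The conditional expected regret is therefore that of $\varepsilon\sum_k(1-\sigma w_{k,J})$. It lies in $[0,2\varepsilon s]$ and has overall mean at least $\varepsilon s/2$.

*Matching the profile.* Let $\mathcal A$ be the event that at most $D$ names other than $J$ occur, each at most $m$ times. It depends only on $J$ and the pattern. Its probability is at least $19/20$:

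- In the first case it is certain.
- In the second, each of the $D\le T$ counts has mean $m/2$ and exceeds $m$ with probability at most $e^{-m/6}\le1/(20T)$.
- In the third, the expected number of other occurrences is at most $D/40$, and some name repeats with probability at most $N(sq)^2/2\le1/40$.

Consequently,

$$\mathbb E[R\,\mathbf 1_{\mathcal A}]\ge\varepsilon s/2-2\varepsilon s/20\ge z/5.$$

On $\mathcal A$, the stream can be completed to the given profile with $J$ receiving count $n$. Conditioning on $\mathcal A$ and completing gives a distribution with expected regret at least $z/5$ for every random string. Some fixed stream and comparator therefore attain this bound in expectation over the string. □

## Appendix C: Proof of Theorem 3

Put $\gamma=1/\kappa$ and $N=\lceil\kappa\ln T\rceil$, and run $N$ independent copies of SST. Let $\mathbf z_t^k$ be the output of copy $k$. Set

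$$\mathbf w_t^0=\mathbf 0,\qquad\mathbf w_t^k=(1-\gamma)\mathbf w_t^{k-1}+\gamma\mathbf z_t^k,$$

and play $\mathbf w_t^N$. All these vectors lie in $W$ and are $s$-sparse. The memory bound follows from Theorem 1.

After the round, give copy $k$ the loss $(\psi_t^k(\cdot)-\psi_t^k(\mathbf 0))/G$, where

$$\psi_t^k(\mathbf z)=\langle\nabla\ell_t(\mathbf w_t^{k-1}),\mathbf z-\mathbf w_t^{k-1}\rangle+\frac\gamma2\|\mathbf z-\mathbf w_t^{k-1}\|_t^2.$$

This loss has the form (2), with the same set $F_t$. Given the stream and the coins of the copies below $k$, the whole sequence of these losses is fixed. Theorem 1 therefore gives

$$\mathbb E\sum_t\big(\psi_t^k(\mathbf z_t^k)-\psi_t^k(\mathbf u)\big)\le\mathcal E,$$

where $\mathcal E$ is $G$ times the expectation of the right side of (6).

The vectors of round $t$ depend only on earlier rounds and on independent coins, so (7) applies to them. Its upper and lower inequalities give, respectively,

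$$\mathbb E\ell_t(\mathbf w_t^k)\le\mathbb E\ell_t(\mathbf w_t^{k-1})+\gamma\,\mathbb E\psi_t^k(\mathbf z_t^k),$$

$$\mathbb E\psi_t^k(\mathbf u)\le\mathbb E\big[\ell_t(\mathbf u)-\ell_t(\mathbf w_t^{k-1})\big].$$

Let $\mathcal R_k$ be the expected regret of the sequence $(\mathbf w_t^k)_t$. The last three displays imply

$$\mathcal R_k\le(1-\gamma)\mathcal R_{k-1}+\gamma\mathcal E.$$

The lower inequality in (7) at $\mathbf w=\mathbf 0$ also gives $\mathcal R_0\le G\sum_i|u^{(i)}|\,\mathbb En_i$. Since $(1-\gamma)^N\le1/T$ and $n_i/T\le\lambda_M(n_i)$, we conclude that

$$\mathcal R_N\le\mathcal E+G\sum_i|u^{(i)}|\,\mathbb E\lambda_M(n_i).$$

This is the stated bound. □
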